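# A SHORT PROOF OF NONLINEAR ERROR CANCELLATION IN RELU ROUNDING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rounding every weight without bias can still bias a ReLU network. For explicit signed Gaussian teachers of width $m$ and a dyadic step $h$, Anonymous (2026) proved that the best law with stochastic-rounding marginals has loss $\Theta(h^4+h^2/m^2)$. Keeping each neuron's product law costs $\Theta(h^4\log(1/h))$ when $mh$ is bounded below and $h$ is small. We give a short, self-contained proof of the whole theorem, using only calculus and elementary probability. One integration reduces both mean errors to a quadratic form in two variables, and the cancellation is a factorization of that form. Systematic sampling, one bit at a time, controls the variance. One comparison of slopes gives both terms of the lower bound. The proof also strengthens the statement: the joint lower bound survives affine correction, the product-law order is determined at every width and step, and the upper constant falls from $88200$ to $6084$.

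## 1 INTRODUCTION

Stochastic rounding (SR) preserves the mean of a ReLU neuron at every input where its gate cannot change. The mean error therefore comes from inputs near the activation boundaries, where correlations between rounding bits matter. Anonymous (2026, Theorem 1) showed that such correlations can change the order of the optimal loss. We ask how little is needed to prove this.

Three elementary arguments suffice. First, at a fixed input the average over teacher directions can be integrated exactly, which treats the product law and the cancelling law together. Second, neurons can be coupled by taking integer parts of shifted partial sums. Third, every rounded network is linear across one place where the teacher bends and, at small widths, bends in a direction in which the teacher is constant.

These arguments replace the separate mean analyses, the Fourier estimate, the network flows, the polar decomposition and the arithmetic projection of the original proof. No result of that paper is assumed.

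**Related work.** The closest work is Anonymous (2026), which contains the only earlier proof we know. The teachers, the cancelling law and the separation are theirs. We also reuse several of their ideas: the transverse endpoint gap and the region where it fixes all gates, summation by parts against monotone ReLU contrasts, and Jensen's inequality for the affine-corrected product law. Their Appendix A5.4 integrates the hinge exactly on one sector to bound the product mean from below. Our main observation is that this integration, carried out at all inputs, gives every mean estimate required.

Systematic sampling is due to Madow (1949). Pairing bounded accumulated error with variation is the first-order Sigma–Delta argument (Daubechies and DeVore, 2003). Stronger results on rounding partial sums are known (Tijdeman, 1980; Knuth, 1995; Doerr et al., 2006; Angel et al., 2009), but are not needed here. Beuzeville et al. (2026) prove that ReLU networks evaluated with SR are exact in expectation under conditions that prevent gate changes.

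## 2 COMPARISON CLASSES AND THE MAIN THEOREM

Let $n$ be a power of two, $m=2n$, $s=6/5$, $\sigma(t)=t_+$ and $p(u)=(6/5,u,7/5)$. Neurons are indexed by a group $\lambda\in\{1,2\}$ and a position $0\le j<n$. With outputs $s_1=s$ and $s_2=-s$, the teacher is

$$
f_m(x)=\frac1m\sum_{\lambda,j}s_\lambda\,\sigma\big(\lambda p(u_{\lambda j})^\top x\big),\qquad
u_{1j}=\frac32+\frac{j+1/5}{4n},\quad u_{2j}=\frac32+\frac{j+7/10}{4n}. \tag{1}
$$

Each group has one node $u_{\lambda j}$ in each of the $n$ equal parts of $I=[3/2,7/4]$.

Let $h=1/N\le1/10$ with $N$ a power of two. Every teacher scalar has a factor five in its reduced denominator, so none lies on $h\mathbb Z$. A *legal assignment* $\omega$ replaces each scalar $\theta$ by $h\lfloor\theta/h\rfloor+hb$ for a bit $b$. A neuron thus has three hidden bits and one output bit. Its rounded output $S$ and hidden vector $w$ satisfy

$$
1<|S|<1.3,\qquad |w-\lambda p(u_{\lambda j})|<2h,\qquad |w|<5.4. \tag{2}
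$$

The rounded network $\widehat f_\omega$ has loss $L(\omega)=\|\widehat f_\omega-f_m\|_2^2$. The norm is that of $L^2(\gamma_3)$, where $\gamma_3=N(0,I_3)$. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Comparison classes.** Under SR, the bit of $\theta$ equals one with probability $\{\theta/h\}$, the fractional part. The local law $P$ makes a neuron's four SR bits independent. The local law $Q$, given in (5) below, correlates two of them. Table 1 defines the four optima, with all laws independent of the input. A superscript const or $\mathcal A$ means that $L(\omega)$ is replaced by the squared distance of $\widehat f_\omega-f_m$ from the constants or from the space $\mathcal A$ of affine functions.

Table 1: The four optimization problems.

| Optimum | Objective | Domain |
|---|---|---|
| $L_*$ | $L(\omega)$ | Legal assignments |
| $J_{\rm scalar}$ | $\mathbb EL$ | Laws under which every bit has its SR marginal |
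| $J_P$ | $\mathbb EL$ | Laws under which every neuron has its local law $P$ |
| $J_Q$ | $\mathbb EL$ | Laws under which every neuron has its local law $Q$ |

**Theorem 1 (Sharp separation at every width).** *Put $F=h^4+h^2/m^2$ and $F_{\log}=h^4\log(1/h)+h^2/m^2$. For every teacher (1) and every dyadic $h\le1/10$,*

$$
cF\le L_*^{\mathcal A}\le L_*^{\rm const}\le L_*\le J_{\rm scalar}\le J_Q\le6084\,F, \tag{3}
$$

$$
cF_{\log}\le J_P^{\mathcal A}\le J_P^{\rm const}\le J_P\le CF_{\log}. \tag{4}
$$

*The constant- and affine-corrected versions of $J_{\rm scalar}$ and $J_Q$ also lie between $cF$ and $6084F$. In particular, for every $c_0>0$ and uniformly over $mh\ge c_0$,*

$$
J_P=\Theta_{c_0}\big(h^4\log(1/h)\big),\qquad J_{\rm scalar}=\Theta_{c_0}(h^4),\qquad J_Q=\Theta_{c_0}(h^4),
$$

*with no correction, constant correction or affine correction.*

This contains every assertion of Theorem 1 of Anonymous (2026). Sections 3 and 4 state the ingredients and deduce the theorem. Appendices A1–A3 prove the ingredients.

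**The cancelling law.** In group $\lambda$, the first and third hidden bits have SR means $\alpha_\lambda=\{6\lambda N/5\}$ and $\beta_\lambda=\{7\lambda N/5\}$. Under $Q$ both equal one with probability $\rho_\lambda$, so their covariance is $\chi_\lambda=\rho_\lambda-\alpha_\lambda\beta_\lambda$:

$$
\begin{array}{c|ccc|ccc}
N\bmod5&(\alpha_1,\beta_1)&\rho_1&\chi_1&(\alpha_2,\beta_2)&\rho_2&\chi_2\\\hline
1&(1/5,2/5)&61/420&137/2100&(2/5,4/5)&4/15&-4/75\\
4&(4/5,3/5)&229/420&137/2100&(3/5,1/5)&1/15&-4/75\\
2&(2/5,4/5)&167/420&163/2100&(4/5,3/5)&29/70&-23/350\\
3&(3/5,1/5)&83/420&163/2100&(1/5,2/5)&1/70&-23/350
\end{array} \tag{5}
$$

In every case $\max(0,\alpha_\lambda+\beta_\lambda-1)<\rho_\lambda<\min(\alpha_\lambda,\beta_\lambda)$, so this defines a law with SR marginals. The pair, the middle SR bit and the output SR bit are mutually independent. Setting $\chi_\lambda=0$ gives $P$.

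## 3 WHY ONE QUADRATIC FORM DECIDES THE MEAN

Fix $R\in\{P,Q\}$. The mean error $B_R=\mathbb E\widehat f-f_m$ is the same for all couplings of the local laws $R$. It is positively homogeneous of degree one, so we study it on the unit ball $D$, with the norm

$$
\|g\|_D^2=\frac{15}{4\pi}\int_Dg^2\,dx .
$$

Integrating out the radius gives $\|B_R\|_D=\|B_R\|_2$. For any $g$, we have $\|g\|_D\le\sqrt5\,\sup_D|g|$ and $\|g\|_D\le C\|g\|_2$.

For $x\in D$, let $\xi_\lambda=d_1x_1+d_3x_3$, where $d_1,d_3$ are the first and third hidden rounding errors of a neuron in group $\lambda$. The law of $\xi_\lambda$ does not depend on $j$, and

$$
\mathbb E\xi_\lambda=0,\qquad|\xi_\lambda|<2h,\qquad\mathbb E\xi_\lambda^2\le\mathbb E(d_1^2+d_3^2)\le h^2/2. \tag{6}
$$

Define the quadratic form $q_R(x_1,x_3)=h^{-2}\big(\mathbb E\xi_1^2-\tfrac12\mathbb E\xi_2^2\big)$.

Put $t_-=p(3/2)^\top x$ and $t_+=p(7/4)^\top x$. As $u$ runs over $I$, the plane $p(u)^\top x=0$ sweeps a double wedge. We separate two slabs along its faces from its interior:

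$$
T=\{x\in D:\min(|t_-|,|t_+|)\le2h\},\qquad W=\{x\in D\setminus T:t_-t_+<0\}.
$$

**Lemma 2 (Wedge formula).** *Let $M_R=sh^2q_R(x_1,x_3)/|x_2|$ on $W$ and $M_R=0$ elsewhere. Then*

$$
\|B_R-M_R\|_D\le17\sqrt F .
$$

**The cancellation is a factorization.** Substitute (5) into

$$
h^{-2}\,\mathbb E\xi_\lambda^2=\alpha_\lambda(1-\alpha_\lambda)x_1^2+2\chi_\lambda x_1x_3+\beta_\lambda(1-\beta_\lambda)x_3^2 .
$$

The result is

$$
\begin{array}{c|c|c}
N\bmod5&25\,q_P&1050\,q_Q\\\hline
1,4&x_1^2+4x_3^2&42x_1^2+193x_1x_3+168x_3^2=(6x_1+7x_3)(7x_1+24x_3)\\
2,3&4x_1^2+x_3^2&168x_1^2+232x_1x_3+42x_3^2=(6x_1+7x_3)(28x_1+6x_3)
\end{array} \tag{7}
$$

At each point of $W$ we have $6x_1+7x_3=-5ux_2$ for some $u\in I$. The first factor of $q_Q$ therefore cancels the denominator of $M_Q$. The form $q_P$ is positive definite, so $M_P$ keeps its singularity, and this produces the logarithm.

**Corollary 3 (The two mean orders).**

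$$
\|B_Q\|_2^2\le324F,\qquad\|B_P\|_2^2\le CF_{\log},\qquad\operatorname{dist}(B_P,\mathcal A)^2\ge ch^4\log(1/h)-CF .
$$

Appendix A1 proves the lemma and the corollary.

## 4 BITWISE COUPLING AND MATCHING LOWER BOUNDS

**One bit at a time.** Within a group, we draw all middle bits by systematic sampling. We then split the group according to the outcome and repeat with the next bit in each part. Four bits take $1+2+4+8=15$ draws, and each draw adds $O(h^2/m^2)$ to the variance.

**Lemma 4 (Bitwise coupling).** *For each $R\in\{P,Q\}$, some coupling of the local laws $R$ satisfies*

$$
\mathbb E\|\widehat f-\mathbb E\widehat f\|_2^2\le5760\,h^2/m^2 .
$$

**Slopes that cannot agree.** Suppose the error is affine on two regions, with different slopes. Then it cannot be small on both, and adding an affine function does not change the difference of slopes. One pair of regions gives $h^4$, and a family of $n$ pairs gives $h^2/m^2$.

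**Lemma 5 (Affine-resistant joint floor).** *Every legal $\omega$ and every $\ell\in\mathcal A$ satisfy $\|\widehat f_\omega+\ell-f_m\|_2^2\ge cF$.*

Table 2: The ingredients and the steps of Anonymous (2026) that they replace.

| Ingredient | Consequence | Proof | Replaces |
|---|---|---|---|
| One antiderivative | All mean bounds | App. A1 | Profile and tangential estimates for $Q$; Fourier estimate and tent asymptotics for $P$ |
| Systematic sampling | Variance bound | App. A2 | Integral flows and randomized cycle pivots |
| Slope comparison | Both terms of the floor | App. A3 | Hermite signal bound, polar decomposition and arithmetic projection |

*Proof of Theorem 1.* The first inequality in (3) is Lemma 5. The next four hold because correction lowers the loss, an average is at least a minimum, and $Q$ has SR marginals. The bias–variance identity and Lemma 4 give

$$
J_R\le\|B_R\|_2^2+5760\,h^2/m^2 .
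$$

Corollary 3 now gives the upper bounds in (3) and (4), since $324+5760=6084$. The corrected versions of $J_{\rm scalar}$ and $J_Q$ lie between $L_*^{\mathcal A}$ and $J_Q$.

Squared distance from $\mathcal A$ is convex, so Jensen's inequality and Corollary 3 give

$$
J_P^{\mathcal A}\ge\operatorname{dist}(B_P,\mathcal A)^2\ge ch^4\log(1/h)-CF .
$$

Lemma 5 gives $F\le CJ_P^{\mathcal A}$. Hence both terms of $F_{\log}$ are at most $CJ_P^{\mathcal A}$, which proves (4). Finally, $mh\ge c_0$ implies $h^2/m^2\le h^4/c_0^2$. □

## 5 SCOPE AND CONCLUSIONS

By (3), quartic loss requires $mh$ to be bounded below even after affine correction. Anonymous (2026) states that width necessity does not extend to that setting. Their projection argument indeed does not, but Lemma 5 shows that the necessity itself does. We make no such claim for convex means.

We have reproved the main theorem only. The certified selection algorithms, the explicit finite-step SR constant and the sampled-density extension in that paper are separate results. We also do not claim that our coupling has the floor-or-ceiling prefix counts of their flow coupling, which the theorem does not require.

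## AI USE STATEMENT

An AI model developed these proofs and wrote this paper. The proofs have not been formally verified or independently refereed.

## REPRODUCIBILITY STATEMENT

No experiment or software is involved. Tables (5) and (7) and all numerical constants can be checked by hand.

---

The appendices use the orthonormal coordinates $(z,x_2,y)$ given by

$$
z=\frac{6x_1+7x_3}{\sqrt{85}},\qquad y=\frac{-7x_1+6x_3}{\sqrt{85}} .
$$

In them $p(u)^\top x=az+ux_2$, where $a=\sqrt{85}/5>1.8$. The teacher does not depend on $y$.

## A1 THE WEDGE FORMULA: COMPLETE MEAN PROOFS

### A1.1 Proof of Lemma 2

Fix $x\in D$ with $x_2\ne0$. A neuron's rounded output is unbiased and independent of its hidden bits. Hence $B_R=\frac s2(e_1-e_2)$, where

$$
e_\lambda=\frac1n\sum_j\Big[\mathbb E\,\sigma(w_{\lambda j}^\top x)-\sigma\big(\lambda p(u_{\lambda j})^\top x\big)\Big].
$$

We compare it with $\bar B=\frac s2(\bar e_1-\bar e_2)$, where

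$$
\bar e_\lambda=4\,\mathbb E\int_I\Big[\sigma\big(\lambda p(u)^\top x+\xi_\lambda\big)-\sigma\big(\lambda p(u)^\top x\big)\Big]\,du. \tag{8}
$$

**From the sum to the integral.** Given $\xi_\lambda$, the value $\sigma(w^\top x)$ is a piecewise linear, 1-Lipschitz function of the middle weight, with one kink. Rounding that weight changes the mean only if the kink is inside its grid cell. The change is then at most the mean absolute rounding error, which is at most $h/2$. One cell contains at most $4nh+1$ of a group's middle weights. Leaving all middle weights unrounded therefore changes $e_\lambda$ by at most $2h^2+h/(2n)$.

What remains is a Riemann sum for (8). For fixed $\xi_\lambda$, the integrand is monotone in $u$ and lies between $0$ and $\xi_\lambda$. The Riemann error is thus at most $\mathbb E|\xi_\lambda|/n\le h/n$. Altogether $|e_\lambda-\bar e_\lambda|\le2h^2+3h/m$, and

$$
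\|B_R-\bar B\|_D\le\sqrt5\,s\,(2h^2+3h/m)\le6h^2+9h/m. \tag{9}
$$

**The exact integral.** Since $\sigma^2/2$ is an antiderivative of $\sigma$,

$$
\bar e_\lambda=\frac{2}{\lambda x_2}\big[G_\lambda(\lambda t_+)-G_\lambda(\lambda t_-)\big],\qquad G_\lambda(t)=\mathbb E\,\sigma(t+\xi_\lambda)^2-\sigma(t)^2. \tag{10}
$$

By (6), $G_\lambda(t)=0$ for $t\le-2h$ and $G_\lambda(t)=\mathbb E\xi_\lambda^2$ for $t\ge2h$. Also $t_+-t_-=x_2/4$ has the sign of $x_2$. So $\bar e_\lambda=2\,\mathbb E\xi_\lambda^2/(\lambda|x_2|)$ on $W$, and $\bar e_\lambda=0$ outside $W\cup T$. In other words, $\bar B=M_R$ on $D\setminus T$.

**The two slabs.** The derivative $2\sigma$ of $\sigma^2$ is nondecreasing and 2-Lipschitz, so

$$
0\le\sigma(t+\xi)^2-\sigma(t)^2-2\xi\sigma(t)\le\xi^2 .
$$

Taking expectations gives $0\le G_\lambda\le h^2/2$ everywhere. Thus (10) gives $|\bar e_\lambda|\le h^2/|x_2|$, while (8) gives $|\bar e_\lambda|\le h$.

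For fixed $x_2$, each slab confines $z$ to an interval of length $4h/a$, and $|y|\le1$. The section of $T$ therefore has area at most $16h/a<9h$. Since $M_R=0$ on $T$,

$$
\|\bar B-M_R\|_D^2\le\frac{15}{4\pi}\,s^2\cdot9h\int_{\mathbb R}\min\Big(h,\frac{h^2}{|x_2|}\Big)^2dx_2=\frac{15}{4\pi}\,s^2\cdot36h^4<64h^4 .
$$

With (9) and Cauchy–Schwarz, $\|B_R-M_R\|_D\le14h^2+9h/m\le17\sqrt F$. □

### A1.2 Proof of Corollary 3

**The cancelling law.** On $W$, the first factor in (7) has absolute value at most $35|x_2|/4$, and the second at most $30$. Hence $|q_Q|\le|x_2|/4$ and $\|M_Q\|_D\le\sqrt5\,sh^2/4<h^2$. Lemma 2 gives $\|B_Q\|_2\le18\sqrt F$.

**The product law.** On $D$ we have $y^2/25\le q_P\le1$. For fixed $(x_2,y)$, the conditions on $t_\pm$ that define $W$ place $z$ in an interval of length $(|x_2|/4-4h)_+/a$. The section of $W$ at $x_2$ thus has area at most $|x_2|$, and is empty for $|x_2|\le16h$. Consequently

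$$
\int_D|M_P|\,dx\le Ch^2,\qquad\|M_P\|_D^2\le Ch^4\int_h^1\frac{dx_2}{x_2}=Ch^4\log(1/h). \tag{11}
$$

Lemma 2 gives $\|B_P\|_2^2\le CF_{\log}$.

Now take $32h\le x_2\le1/2$ and $1/4\le y\le1/2$. The interval for $z$ has length at least $x_2/(8a)$. All its points lie in $D$, because $|z|\le7x_2/(4a)<1/2$. Integrating over this region gives

$$
\|M_P\|_D^2\ge ch^4\log\frac1{64h},
$$

and this is trivially true when $h\ge1/64$.

An orthonormal basis of $\mathcal A$ for $\|\cdot\|_D$ consists of four fixed functions bounded on $D$. By the first bound in (11), the projection of $M_P$ onto $\mathcal A$ has norm at most $Ch^2$. Therefore $\|M_P-\ell\|_D^2\ge ch^4\log(1/h)-Ch^4$ for every $\ell\in\mathcal A$. Lemma 2 gives

$$
C\|B_P-\ell\|_2^2\ge\|B_P-\ell\|_D^2\ge\tfrac12\|M_P-\ell\|_D^2-289F,
$$

and the last claim follows. □

## A2 BITWISE COUPLING: COMPLETE VARIANCE PROOF

For a real sequence $H=(H_1,\dots,H_r)$, put $H_0=H_{r+1}=0$ and

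$$
[H]=\frac12\sum_{j=0}^r|H_{j+1}-H_j| .
$$

This is a norm, and deleting terms does not increase it. If $H_1,\dots,H_r$ is monotone and of one sign, then $[H]=\max_j|H_j|$.

### A2.1 Repeated systematic sampling

**Lemma 6 (Splitting on one bit).** *Let $R_1,\dots,R_r$ be laws on $\{0,1\}^k$. Suppose that the conditional law of the other bits, given the first, does not depend on $j$. Then there is one coupling $(\omega_1,\dots,\omega_r)$ of these laws such that*

$$
\operatorname{Var}\sum_jg_j(\omega_j)\le(2^k-1)V^2
$$

*whenever real functions $g_j$ satisfy $\big[(g_j(b)-g_j(b'))_j\big]\le V$ for all $b,b'\in\{0,1\}^k$.*

*Proof.* We use induction on $k$. The case $k=0$ is trivial.

Let $\pi_j$ be the mean of the first bit under $R_j$. Take $U_0$ uniform on $[0,1)$ and set

$$
U_j=U_0+\pi_1+\dots+\pi_j,\qquad\varepsilon_j=\lfloor U_j\rfloor-\lfloor U_{j-1}\rfloor\in\{0,1\},\qquad\theta_j=\{U_j\}-\tfrac12 .
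$$

Each $\theta_j$ is uniform on $[-\frac12,\frac12)$, and $\varepsilon_j-\pi_j=\theta_{j-1}-\theta_j$. Thus $\mathbb E\varepsilon_j=\pi_j$, and every sequence $H$ satisfies

$$
\Big|\sum_{j=1}^r(\varepsilon_j-\pi_j)H_j\Big|=\Big|\sum_{j=0}^r\theta_j(H_{j+1}-H_j)\Big|\le[H]. \tag{12}
$$

Use $\varepsilon_j$ as the first bit of $\omega_j$, and condition on $\varepsilon$. Within each of the classes $\{j:\varepsilon_j=0\}$ and $\{j:\varepsilon_j=1\}$, the prescribed laws of the other bits are identical. Couple them by induction, independently in the two classes. Then $\omega_j$ has law $R_j$, and the construction does not involve the $g_j$.

Passing to a class does not increase $[\,\cdot\,]$, so the conditional variance of the sum is at most $2(2^{k-1}-1)V^2$. Its conditional mean is a constant plus $\sum_j(\varepsilon_j-\pi_j)H_j$, where

$$
H_j=\mathbb E\big(g_j(1,\zeta_1)-g_j(0,\zeta_0)\big)
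$$

and $\zeta_i$ has the conditional law of the other bits given first bit $i$. These two laws do not depend on $j$, so convexity gives $[H]\le V$. By (12), the conditional mean has variance at most $V^2$. The law of total variance gives the bound $2(2^{k-1}-1)V^2+V^2=(2^k-1)V^2$. □

### A2.2 Proof of Lemma 4

In one group, list the middle bit first. The other three bits are independent of it, and their joint law does not depend on $j$. So Lemma 6 applies with $k=4$.

Fix $x\in\mathbb R^3$, and let $t_j$ be the preactivation of neuron $j$ when all its hidden weights are rounded down. The sequence $t_j$ is monotone. With bits $b$, the neuron's value is $g_j(b)=S_b\,\sigma(t_j+v_b)$, where $S_b$ and $v_b$ do not depend on $j$. Moreover $|S_b-S_{b'}|\le h$ and $|v_b-v_{b'}|\le2h|x|$. Write

$$
g_j(b)-g_j(b')=(S_b-S_{b'})\,\sigma(t_j+v_b)+S_{b'}\big(\sigma(t_j+v_b)-\sigma(t_j+v_{b'})\big).
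$$

Each of the two terms is monotone in $j$ and of one sign. By (2), their absolute values are at most $5.4h|x|$ and $2.6h|x|$. We may therefore take $V=8h|x|$.

Couple the two groups independently. Then

$$
\operatorname{Var}\widehat f(x)\le2\cdot15\cdot64\,h^2|x|^2/m^2 .
$$

Since $\int|x|^2\,d\gamma_3=3$, integration gives $5760\,h^2/m^2$. □

## A3 SLOPE COMPARISON: COMPLETE PROOF OF LEMMA 5

Put $g=\widehat f_\omega+\ell-f_m$. An affine function of slope $\kappa$ has mean square at least $\kappa^2\delta^2/12$ on an interval of length $\delta$. We use this as follows.

Let $E_+,E_-\subset\{|x|\le3\}$ each have volume $v$, and let each be a prism of height $\delta$ along the same coordinate axis. Suppose $g$ is affine on each, and its two slopes along that axis differ by $\Delta$. One slope is at least $|\Delta|/2$ in absolute value, and the Gaussian density is bounded below on these sets. Hence

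$$
\int_{E_+\cup E_-}g^2\,d\gamma_3\ge c\,v\,\delta^2\Delta^2. \tag{13}
$$

**Every rounded neuron depends on $y$.** A legal hidden vector $w=h(K_1,K_2,K_3)$ has $y$-component $\tau=h(6K_3-7K_1)/\sqrt{85}$. If $\tau=0$, then $K_1=6k$ for an integer $k$. Since five does not divide $\lambda N$,

$$
|K_1-6\lambda N/5|=6\,|k-\lambda N/5|\ge6/5,
$$

which is impossible for an adjacent endpoint. Thus $|\tau|\ge h/\sqrt{85}>h/10$.

**The teacher bends where the rounded network does not.** Take

$$
E_\pm=\{0<\pm z<h/100,\quad0<\pm x_2<h/100,\quad1<y<2\}.
$$

On both sets, $|w^\top x-\tau y|\le5.4\sqrt2\,h/100<h/10$. Each rounded preactivation therefore has the sign of its $\tau$, and $\widehat f_\omega$ is the same linear function on $E_+$ and $E_-$. The teacher vanishes on $E_-$. On $E_+$ it is linear with $z$-slope $(sa-2sa)/2=-sa/2$. Apply (13) along the $z$-axis, with $v=(h/100)^2$ and $\delta=h/100$:

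$$
\|g\|_2^2\ge ch^4. \tag{14}
$$

If $mh>1/72$, then $h^2/m^2<72^2h^4$, and (14) proves the lemma.

**The rounded network bends where the teacher does not.** Suppose $mh\le1/72$. Put $r=-az/x_2$, so that $p(u)^\top x=x_2(u-r)$. The $m$ nodes in (1) form an arithmetic progression with step $1/(4m)$. For each $j$, take the middle third of the step on either side of $u_{1j}$:

$$
E_\pm^j=\Big\{\frac1{12m}<\pm(r-u_{1j})<\frac2{12m},\quad1<x_2<2,\quad0<y<1\Big\}.
$$

These $2n$ prisms are disjoint, and each has volume $1/(8am)$. On them $0<r<7/4$, so $|z|<2$ and $|x|<3$.

On these prisms every teacher preactivation exceeds $1/(12m)\ge6h$ in absolute value. By (2), rounding changes it by less than $6h$. The rounded gates therefore agree with the teacher's, and $g$ is affine on each prism.

Between $E_-^j$ and $E_+^j$, only the gate of neuron $(1,j)$ changes. The teacher does not depend on $y$, so the two $y$-slopes of $g$ differ by $|S_{1j}\tau_{1j}|/m\ge h/(10m)$. Apply (13) along the $y$-axis with $\delta=1$, and sum over $j$:

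$$
\|g\|_2^2\ge c\,n\cdot\frac1{8am}\cdot\frac{h^2}{100m^2}=\frac{c}{1600a}\cdot\frac{h^2}{m^2}.
$$

Averaging this bound with (14) proves the lemma. □
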